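\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{Wardrop equilibria on parallel networks with supply and demand constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Toso, Frasca and Kibangou characterized the Wardrop equilibria of a routing game built on the cell transmission model. Their theorem concerns parallel routes with one bottleneck each, distinct free-flow travel times, distinct saturated travel times, and an exogenous flow not exceeding the min-cut capacity. We give a short, self-contained proof under the same assumptions. The steady states of a route form a single curve, and this reduces the game to three implications between the route flows and one scalar. The original statement needs three corrections, each of which we justify by a counterexample. We prove the corrected statement as an exact list of all equilibria, densities included.
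\end{abstract}

\begin{IEEEkeywords}
Selfish Routing, Wardrop Equilibrium, Cell Transmission Model.
\end{IEEEkeywords}

\section{Introduction}

In a non-atomic routing game, a continuum of drivers choose among the routes of a network. At a Wardrop equilibrium (WE), only the fastest routes are used \cite{wardrop}. Classical models take the travel time of a link to be a function of its flow, and put no limit on the number of vehicles that the link can hold.

Toso, Frasca and Kibangou \cite{tfk} studied parallel networks whose links instead obey the supply and demand constraints of the cell transmission model (CTM) \cite{ctm}. A route then stores only a bounded queue, so its travel time is bounded. Drivers may keep choosing a full route while a slower one stays empty, and part of the flow never enters the network. The main result of \cite{tfk}, Theorem~1 there, gives the equilibria in closed form and determines when this \emph{partial transfer} occurs.

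\subsection{Contribution}
We give a simpler proof of that theorem under its original hypotheses (Assumptions~\ref{a:bottleneck}--\ref{a:distinct}: one bottleneck per route, flow within the min-cut capacity, and no ties among the free-flow times or among the saturated times). No result of \cite{tfk} or of any other work is used.

The only earlier proof we know is the one in \cite{tfk}. It analyzes a route separately below, at and above capacity. It then proves two lemmas on the support of an equilibrium, and excludes competing assignments in each of three cases. We shorten both stages by a change of unknown.
\begin{itemize}
\item On a route, we fix the flow that is \emph{carried} rather than the flow that is assigned. One chain of implications then describes all three regimes.
\item In the game, we solve for the common travel time rather than for the support. The routes decouple, and adding up their flow bounds locates this time.
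\end{itemize}
Both reductions are equivalences, so the same argument shows that the listed assignments are equilibria and that there are no others.

The theorem is not correct exactly as printed in \cite{tfk}. The overloaded route must be selected by its saturated travel time, not by its index. Uniqueness can fail when the exogenous flow exactly fills the fastest routes. Finally, one interval of flows contains points that are not equilibria. Theorem~\ref{thm} makes these three corrections and retains all the other conclusions.

\subsection{Related work}
The model and the equilibrium formulas are due to \cite{tfk}. A related game with horizontal queues, without supply and demand constraints, is studied in \cite{krichene}. For two routes, Daganzo \cite{spill} had already explained how a lack of storage can leave the longer route unused while a queue blocks the origin. Static equilibria with bounded queue storage are also treated in \cite{smith}.

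Our ingredients have precedents. The steady states of the CTM on a freeway, with congestion extending upstream from the bottlenecks, are described by Gomes \emph{et al.} \cite{gomes}. Jin \cite{jin} describes a stationary link by its flow and its congested fraction. The rule that a delay can occur only at capacity underlies the model of Nesterov and de Palma \cite{nesterov}, and condition \eqref{stair} below is a version of it with bounded delay. Treating the equilibrium cost as an unknown is standard; see, e.g., \cite[Sec.~2]{cominetti}. Our contribution is to combine these ideas into a short proof of the corrected theorem.

\subsection{Paper organization}
Section~\ref{s:model} recalls the model and solves it on one route. Section~\ref{s:game} proves the theorem and compares it with the original statement. Section~\ref{s:end} concludes.

\section{Network modeling}\label{s:model}
An exogenous flow $\Phi>0$ travels from an origin to a destination over $N$ disjoint routes. When a route $p$ is fixed, we number its links $l=1,\dots,n$ in the direction of travel.

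\subsection{Network links}
Link $l$ has length $L_l$, free-flow speed $v_l$, capacity $\overline f_l$ and jam density $\overline x_l>\overline f_l/v_l$, all positive. At density $x_l\in[0,\overline x_l]$, its \emph{demand} and \emph{supply} are
\begin{equation}\label{ds}
d_l=\min\{v_lx_l,\overline f_l\},\quad
s_l=\min\{\overline f_l,w_l(\overline x_l-x_l)\},
\end{equation}
where $w_l>0$ is defined by $1/v_l+1/w_l=\overline x_l/\overline f_l$. The \emph{capacity} of route $p$ is $\overline z_p:=\min_l\overline f_l$. We write $Z_p:=\overline z_1+\dots+\overline z_p$ and $Z_0:=0$.

\begin{assum}\label{a:bottleneck}
On each route $p$, exactly one link $b$, the \emph{bottleneck}, has capacity $\overline z_p$.
\end{assum}

\begin{assum}\label{a:cut}
$\Phi\le Z_N$.
\end{assum}

\subsection{Traffic assignments}
Let $y_p\ge0$ be the flow assigned to route $p$, written $\Phi R_p$ in \cite{tfk}, and let $\mathbf x_p=(x_1,\dots,x_n)$ be its density vector. The route is \emph{used} if $y_p>0$.

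\begin{defi}
The vector $\mathbf x_p$ is \emph{consistent} with $y_p$ if there is a number $f$, the \emph{carried flow}, such that
\begin{equation}\label{cons}
\min\{d_l,s_{l+1}\}=f\quad(0\le l<n),\qquad d_n=f,
\end{equation}
where $d_0:=y_p$. A \emph{traffic assignment} consists of flows $y_p\ge0$ with sum $\Phi$ and a consistent density vector for each route. It is \emph{fully transferring} if $y_p\le\overline z_p$ for all $p$, and \emph{partially transferring} otherwise.
\end{defi}

\subsection{Travel times}
A route carrying a flow $f>0$ has travel time
\begin{equation}\label{time}
\tau_p=\frac1f\sum_{l=1}^nL_lx_l .
\end{equation}
Its \emph{free-flow} and \emph{saturated} travel times are
\begin{equation*}
\tau_p^F:=\sum_{l=1}^n\frac{L_l}{v_l},\quad
\tau_p^S:=\sum_{l=1}^{b-1}L_l\Bigl(\frac{\overline x_l}{\overline z_p}-\frac1{w_l}\Bigr)+\sum_{l=b}^n\frac{L_l}{v_l}.
\end{equation*}
The definition of $w_l$ gives $\tau_p^F\le\tau_p^S$, with equality exactly when $b=1$. The next proof shows that $f=0$ only on an empty route, whose travel time is $\tau_p^F$ by convention.

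\begin{prop}\label{prop}
Under Assumption~\ref{a:bottleneck}, route $p$ has a density vector consistent with $y_p\ge0$ and with travel time $t$ if and only if $\tau_p^F\le t\le\tau_p^S$ and
\begin{equation}\label{stair}
t>\tau_p^F\Rightarrow y_p\ge\overline z_p,\qquad
t<\tau_p^S\Rightarrow y_p\le\overline z_p .
\end{equation}
This vector is unique and carries the flow $\min\{y_p,\overline z_p\}$. If $y_p\le\overline z_p$ and $t=\tau_p^F$, it is the \emph{free-flow vector} $(y_p/v_l)_l$. If $y_p\ge\overline z_p$, it depends only on $t$, and we denote it by $\tau_p^{-1}(t)$.
\end{prop}

\begin{proof}
A carried flow satisfies $0\le f\le d_b\le\overline z_p$. Fix $f\in[0,\overline z_p]$ and put $\alpha_l:=f/v_l$ and $\beta_l:=\overline x_l-f/w_l$, so that
\begin{equation}\label{gap}
\beta_l-\alpha_l=\overline x_l\,(1-f/\overline f_l)\ge0 .
\end{equation}
By \eqref{ds}, the inequalities $d_l\ge f$ and $s_l\ge f$ together mean $x_l\in[\alpha_l,\beta_l]$. On this interval, $d_l=f$ exactly at $\alpha_l$, and $s_l=f$ exactly at $\beta_l$. Regard the origin as link $0$, with $x_0:=y_p$, $\alpha_0:=f$ and $\beta_0:=\infty$. Then \eqref{cons} says precisely that $\alpha_l\le x_l\le\beta_l$ for $0\le l\le n$ and
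\begin{equation*}
x_l>\alpha_l\Rightarrow x_{l+1}=\beta_{l+1}\quad(0\le l<n),\qquad x_n=\alpha_n .
\end{equation*}
Thus an excess $x_l>\alpha_l$ forces an excess on link $l+1$, unless $\alpha_{l+1}=\beta_{l+1}$. By \eqref{gap}, this exception means $f=\overline z_p$ and $l+1=b$. Since link $n$ has no excess, an excess can occur only when $f=\overline z_p$ and $l<b$, and it puts links $l+1,\dots,b-1$ at their upper endpoints.

The solutions are therefore the points of one curve. First $f$ grows from $0$ to $\overline z_p$, with $x_l=\alpha_l$ for all $l$. Then, with $f=\overline z_p$, the coordinates $x_{b-1},\dots,x_1,x_0$ grow from $\alpha_l$ to $\beta_l$, one after the other. By \eqref{time}, the pair $(y_p,\tau_p)$ meanwhile traces the staircase
\begin{equation*}
(0,\tau_p^F)\to(\overline z_p,\tau_p^F)\to(\overline z_p,\tau_p^S)\to(\infty,\tau_p^S)
\end{equation*}
and visits each of its points once. This staircase is the set in the statement. On its first piece the densities are $y_p/v_l$, and on its last piece only $x_0$ changes.
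\end{proof}

\begin{rem}
In \cite[Prop.~1]{tfk}, the range of the partly filled link starts at $\overline f_l/v_l$, whereas in \cite[Ex.~1]{tfk} it starts at $\overline z_p/v_l$. The second value is the correct one, and with it our $\tau_p^{-1}$ is the map used in \cite{tfk}.
\end{rem}

\section{Non-atomic routing game}\label{s:game}

\begin{assum}\label{a:distinct}
$\tau_1^F<\dots<\tau_N^F$, and $\tau_1^S,\dots,\tau_N^S$ are pairwise distinct.
\end{assum}

\subsection{Wardrop equilibria}

\begin{defi}
A traffic assignment is a \emph{WE} if all used routes have the same travel time $T$ and no route has a smaller one. We call $T$ the \emph{time} of the WE.
\end{defi}

Set $\tau_{N+1}^F:=\infty$. Define $k$ by $Z_{k-1}<\Phi\le Z_k$, and let
\begin{equation*}
U:=\{p<k\mid\tau_p^S\le\tau_k^F\},\qquad u:=\argmin_{1\le p\le N}\tau_p^S .
\end{equation*}
If $U\ne\emptyset$, then $u\in U$, because any $p\in U$ other than $u$ gives $\tau_u^F\le\tau_u^S<\tau_p^S\le\tau_k^F$. In that case we can define
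\begin{equation*}
j:=\min\{p>u\mid\tau_p^F\ge\tau_u^S\}\le k .
\end{equation*}

\begin{thm}[Corrected form of {\cite[Thm.~1]{tfk}}]\label{thm}
Under Assumptions~\ref{a:bottleneck}--\ref{a:distinct}, the WEs are exactly the assignments below. Routes that are not mentioned are unused and empty.

\emph{(a)} If $U=\emptyset$, there is a fully transferring WE with time $\tau_k^F$, given by
\begin{equation}\label{full}
\begin{aligned}
&y_p=\overline z_p,\quad \mathbf x_p=\tau_p^{-1}(\tau_k^F)\qquad(p<k),\\
&y_k=\Phi-Z_{k-1},\quad \mathbf x_k=(y_k/v_l)_l .
\end{aligned}
\end{equation}
If $\Phi<Z_k$, it is the only WE. If $\Phi=Z_k$, there is one further WE for each time $T$ with $\tau_k^F<T\le\min\{\tau_u^S,\tau_{k+1}^F\}$. It has the same flows, and $\mathbf x_p=\tau_p^{-1}(T)$ for $p\le k$.

\emph{(b)} If $U\neq\emptyset$, the WEs have time $\tau_u^S$ and are given by
\begin{equation}\label{part}
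\begin{aligned}
&y_p=\overline z_p\qquad(p<j,\ p\ne u),\\
&y_u=\overline z_u+\Phi-Z_{j-1}-y_j,\\
&\mathbf x_p=\tau_p^{-1}(\tau_u^S)\quad(p<j),\qquad \mathbf x_j=(y_j/v_l)_l,
\end{aligned}
\end{equation}
with $y_j$ as follows.
\begin{itemize}
\item If $\tau_j^F>\tau_u^S$, then $y_j=0$. The WE is unique and partially transferring.
\item If $\tau_j^F=\tau_u^S$, then $y_j$ is any number with
\begin{equation}\label{range}
0\le y_j\le\min\{\overline z_j,\Phi-Z_{j-1}\}.
\end{equation}
For $j<k$, all these WEs are partially transferring. For $j=k$, the only fully transferring one is the one with $y_u=\overline z_u$.
\end{itemize}
\end{thm}

The proof rests on a route-by-route form of the Wardrop condition.

\begin{lem}\label{lem}
Flows $y_p\ge0$ with sum $\Phi$ belong to a WE with time $T$ if and only if $T\le\tau_u^S$ and, for every $p$,
\begin{subequations}\label{W}
\begin{align}
T<\tau_p^F&\ \Rightarrow\ y_p=0,\label{W0}\\
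T>\tau_p^F&\ \Rightarrow\ y_p\ge\overline z_p,\label{Wge}\\
T<\tau_p^S&\ \Rightarrow\ y_p\le\overline z_p.\label{Wle}
\end{align}
\end{subequations}
The densities are then unique: unused routes are empty, and used routes have the vector of Proposition~\ref{prop} with $t=T$.
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop}. An unused route is empty, so the requirement on it is $T\le\tau_p^F$. A used route must have time $T$, which is possible, in a unique way, exactly when $\tau_p^F\le T\le\tau_p^S$ and \eqref{stair} holds with $t=T$. In both cases the requirement is equivalent to \eqref{W} together with $T\le\tau_p^S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We solve \eqref{W} for each $T\le\tau_u^S$; the densities then follow from Lemma~\ref{lem}. Put
\begin{equation*}
T^*:=\min\{\tau_k^F,\tau_u^S\},
\end{equation*}
which equals $\tau_k^F$ if $U=\emptyset$ and $\tau_u^S$ otherwise.

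If $T<T^*$, then \eqref{W0} for $p\ge k$ and \eqref{Wle} for $p<k$ give $\Phi\le Z_{k-1}$, which is false.

If $T>T^*$, then $\tau_k^F<T\le\tau_u^S$, so $U=\emptyset$. Since $\Phi\le Z_k$, \eqref{Wge} forces $\Phi=Z_k$ and $y=(\overline z_1,\dots,\overline z_k,0,\dots,0)$. These flows satisfy \eqref{W} exactly when $T\le\tau_{k+1}^F$. This gives the further WEs in (a).

Let $T=T^*$. Conditions \eqref{W} reduce to $y_p=0$ when $T<\tau_p^F$, and to $y_p=\overline z_p$ when $\tau_p^F<T<\tau_p^S$. If $U=\emptyset$, these two rules cover $p>k$ and $p<k$, respectively. Route $k$ takes the remainder $\Phi-Z_{k-1}\in(0,\overline z_k]$, which \eqref{W} allows. This is \eqref{full}.

If $U\ne\emptyset$, the two rules cover $p>j$ and all $p<j$ except $u$, which gives \eqref{part}. Only the conditions on $u$ and $j$ remain. For $\tau_j^F>T$ they force $y_j=0$, and they allow the resulting $y_u>\overline z_u$. For $\tau_j^F=T$ we have $\tau_u^F<T<\tau_j^S$, so they read $y_j\le\overline z_j$ and $y_u\ge\overline z_u$, which is \eqref{range}. Finally, only route $u$ can exceed its capacity, and $y_u-\overline z_u\ge\Phi-Z_j>0$ when $j<k$.
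\end{proof}

The following facts can be read off the list.

\begin{corol}
Under Assumptions~\ref{a:bottleneck}--\ref{a:distinct}, the flow that a WE fails to transfer is $0$ in case (a) and $\Phi-Z_{j-1}-y_j$ in case (b). There are WEs with different times if and only if $\Phi=Z_k$ and $\tau_k^F<\tau_u^S$.
\end{corol}

\subsection{Comparison with the original statement}
Formula \eqref{full} and the two cases of \eqref{part} correspond to (17), (18) and (19) of \cite{tfk}. We now show that the three corrections are needed.

In the examples, each route has two links with $v=(1,1)$, $\overline f=(2,1)$ and $\overline x=(4,2)$. Then $\overline z_p=1$, $\tau_p^F=L_1+L_2$ and $\tau_p^S=3L_1+L_2$, so suitable lengths realize any times with $\tau_p^F<\tau_p^S<3\tau_p^F$.

\begin{ex}[The overloaded route]\label{ex1}
The statement in \cite{tfk} sets $u:=\min U$, and its proof asserts that this index minimizes $\tau_p^S$. Take $\tau^F=(2,3,6)$, $\tau^S=(5,4,7)$ and $\Phi=5/2$, so that $k=3$ and $U=\{1,2\}$. The choice $u=1$ gives $y=(3/2,1,0)$. This is not a WE, since route $1$ has time $5$ and route $2$ has time at most $4$. The unique WE has $y=(1,3/2,0)$.
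\end{ex}

\begin{ex}[Uniqueness]
In \cite{tfk}, the WE is said to be unique whenever $U=\emptyset$. On the network of Example~\ref{ex1} with $\Phi=1$, we have $k=1$ and $U=\emptyset$. Yet $y=(1,0,0)$ with $\mathbf x_1=\tau_1^{-1}(T)$ is a fully transferring WE for every $T\in[2,3]$.
\end{ex}

\begin{ex}[The interval of flows]
For $\tau_j^F=\tau_u^S$, the interval for $y_u$ in \cite{tfk} amounts to $0\le y_j\le\overline z_j$. This condition is necessary, but when $j=k$ it need not be sufficient, contrary to the proof there. Take $\tau^F=(2,3)$, $\tau^S=(3,4)$ and $\Phi=3/2$. The interval is $1/2\le y_1\le3/2$. If $y_1<1$, however, route $1$ has time $2$, while route $2$ is used and has time at least $3$. The exact range is $1\le y_1\le3/2$, as \eqref{range} states.
\end{ex}

\begin{rem}
The set $U$ of \cite{tfk} differs from ours only by also containing $k$ when $\tau_k^S=\tau_k^F$. This affects the case distinction only if $k$ is its sole element. The index $j$ of \cite{tfk} is then undefined, and Theorem~\ref{thm}(a) supplies the missing case.
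\end{rem}

\section{Concluding remarks}\label{s:end}
Under Assumptions~\ref{a:bottleneck}--\ref{a:distinct}, a route enters the game only through $\overline z_p$, $\tau_p^F$ and $\tau_p^S$. Apart from the boundary case $\Phi=Z_k$, the equilibrium time is the smaller of two thresholds. One is $\tau_k^F$, at which enough capacity becomes attractive. The other is $\tau_u^S$, at which a queue first reaches the origin. Partial transfer is unavoidable exactly when $\tau_u^S<\tau_k^F$.

The decoupling in Lemma~\ref{lem} relies on the routes being disjoint. Networks in which routes share links would need a different argument.

\end{document}
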